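# Kernel Spatial Scan Statistics in Optimal Time, over All Centers and Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel spatial scan statistic of Han, Matheny and Phillips (2019) searches labelled spatial data for the Gaussian-shaped anomaly with the largest Bernoulli likelihood ratio. For one bandwidth in the plane, their algorithm has additive error $\varepsilon$ with probability $1-\delta$ in worst-case time $O(\varepsilon^{-7}\log^4\frac1{\varepsilon\delta})$. We reduce the time to $O(\varepsilon^{-2}\log\frac1\delta)$ and prove that this is optimal up to a constant factor. The bound holds in every fixed dimension $d$, and it covers the search over all bandwidths in $(0,\infty)$. We also give a deterministic algorithm that takes time $O(n\log^{O(d)}\frac n\varepsilon)$ on $n$ points. The earlier deterministic bound was $O(n^2\varepsilon^{-3}\log^2\frac n\varepsilon)$.

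## 1 Introduction

We determine the time needed to approximate the Bernoulli *kernel spatial scan statistic* (KSSS) on large data sets in fixed dimension.

The input to a spatial scan statistic [Kul97] is a set $B$ of $n$ points, each labelled $0$ or $1$. One looks for a region whose labels occur at a different rate than elsewhere, and scores it by a log-likelihood ratio. Han, Matheny and Phillips [HMP19] replaced the region by a Gaussian kernel
$$K_{c,r}(x)=\exp(-\|x-c\|^2/r^2),$$
so that the rate moves smoothly from $p$ at the center $c$ to $q$ far away. Let $\Phi(K)$ be the log-likelihood ratio, maximized over the rates and divided by $n$. Let $\Phi^*$ be its supremum over all centers and all bandwidths in a given interval $I$. We call $(\hat K,\hat\Phi)$ an *$\varepsilon$-solution* if $\hat K$ is such a kernel and the numbers $\hat\Phi$, $\Phi(\hat K)$ and $\Phi^*$ lie in an interval of length $\varepsilon$.

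**Related work on the KSSS.** To our knowledge, the best bounds are still those of [HMP19]. They run gradient descent on $(p,q)$ at each point of an adaptive grid of centers in the plane. The table compares their worst-case bounds with ours, omitting constant factors.

| | [HMP19]: $d=2$, one bandwidth | Here: fixed $d$, all bandwidths |
|---|---|---|
| Randomized time | $\varepsilon^{-7}\log^4\frac1{\varepsilon\delta}$ | $\varepsilon^{-2}\log\frac1\delta$ |
| Deterministic time | $n^2\varepsilon^{-3}\log^2\frac n\varepsilon$ | $n\log^{O(d)}\frac n\varepsilon$ |
| Sample size | $\varepsilon^{-2}\log^2\frac1\varepsilon\log\frac\kappa\delta$, for $\kappa$ kernels | $\varepsilon^{-2}\log\frac1\delta$, for all kernels |

Their randomized bound exceeds $\varepsilon^{-4}$ even if a constant number of gradient steps is assumed to suffice. Scanning the bandwidths in $[R_{\min},R_{\max}]$ multiplies their times by $\varepsilon^{-1}\log(R_{\max}/R_{\min})$. For comparison, the algorithm of Matheny and Phillips [MP21] scans ordinary planar disks under a Lipschitz score in time $\tilde O(n+\varepsilon^{-3})$.

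**Our results, and the obstacles.**

**Theorem 1.** *Fix $d\ge1$. Let $\varepsilon,\delta\in(0,\frac12]$, and let $I=[R_{\min},R_{\max}]\cap(0,\infty)$ be nonempty, where $0\le R_{\min}\le R_{\max}\le\infty$.*

*(a) An $\varepsilon$-solution can be computed with probability at least $1-\delta$ in worst-case time $O(\varepsilon^{-2}\log\frac1\delta)$.*

*(b) An $\varepsilon$-solution can be computed deterministically in time $O(n\log^{O(d)}\frac n\varepsilon)$.*

*(c) Let $\varepsilon\le\frac1{80}$ and $\delta\le\frac1{16}$, and let $n$ be at least a large constant times $\varepsilon^{-2}\log\frac1\delta$. Any algorithm that estimates $\Phi^*$ within $\varepsilon$ with probability $1-\delta$ must read $\Omega(\varepsilon^{-2}\log\frac1\delta)$ points in the worst case. If $R_{\max}<\infty$, the same holds for merely finding a kernel with $\Phi(\hat K)\ge\Phi^*-\varepsilon$.*

Neither running time depends on $I$ or on the spread of the points. Part (b) matters when the unnormalized ratio $n\Phi^*$ is wanted within an additive constant. Then $\varepsilon\approx1/n$, and the deterministic time falls from $\tilde O(n^5)$ to $\tilde O(n)$.

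There are three obstacles.

1. *No single low-degree expansion of the likelihood is available.* When $p$ is near $1$, each point labelled $0$ nearly creates a logarithmic singularity in $c$. We show that near-linearly many polynomial pieces suffice. We build them from quadtree moments, as in the fast multipole method [GR87]. We maximize them with Renegar's algorithm, an idea that Lee et al. [LLM+21] used to find modes of kernel density estimates.

2. *There are infinitely many scales.* We reduce them to subproblems of near-linear total size by contracting and deleting edges of an approximate minimum spanning tree. This device comes from nearest neighbor search [Har01].

3. *Part (a) leaves no room for a factor $\log\frac1\varepsilon$.* The loss is unbounded, which threatens such a factor in the sample size. We avoid it by combining a variant of an identity of [HMP19] with relative deviation bounds [LLS01, HS11], integrated over level sets as in [CGM19]. We must then shrink the sample in linear time. Random halving along low-crossing matchings is classical [MWW93], and [MP18] uses partitions to shrink a sample of size $t$ in time $O(t\log t)$. We reach $O(t)$ by matching inside blocks that grow from round to round.

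## 2 The Bernoulli Kernel Spatial Scan Statistic

**The likelihood.** Let $P$ be a finitely supported probability distribution on $\mathbb R^d\times\{0,1\}$. We identify a multiset of labelled points, such as $B$, with the uniform distribution on it. The rates range over $\Pi=[0,1]^2$, or over its subset $p\ge q$ for a one-sided test. All our results hold for both choices. Given $K$ and $(p,q)\in\Pi$, set
$$g(x)=pK(x)+q(1-K(x)),\qquad h(x,1)=g(x),\qquad h(x,0)=1-g(x).$$
With natural logarithms, define
$$\ell_P(p,q,K)=\mathsf E_P\log h,\qquad \ell_P^*(K)=\max_{(p,q)\in\Pi}\ell_P(p,q,K).$$
The maximum exists by upper semicontinuity. The null model corresponds to $K\equiv0$. Its value is $\ell_P^0=\ell_P^*(0)=-H(\bar m)$, where $\bar m$ is the mean label and $H$ is the binary entropy. Then
$$\Phi_P(K)=\ell_P^*(K)-\ell_P^0\in[0,\log2],\qquad \Phi_P^*=\sup_{c\in\mathbb R^d,\ r\in I}\Phi_P(K_{c,r}).$$
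This is the normalization used in the error analysis of [HMP19]. We drop the subscript when $P=B$. We also write $\Pi_\eta=\Pi\cap[\eta,1-\eta]^2$.

**Model of computation.** We use the real RAM, with $\exp$, $\log$ and $\lfloor\log_2(\cdot)\rfloor$ at unit cost. The input is an array in memory, and a uniformly random entry can be drawn in unit time. Constant factors may depend on $d$ unless they are called absolute.

## 3 Computing the KSSS

We first solve the problem at one scale, then at all scales, and then add sampling. The analytic and probabilistic estimates are proved in Appendix A.

### 3.1 Approximating the Likelihood with Polynomials

Fix $0<\eta\le\frac1{16}$, and put
$$\lambda=\frac1{256\log(1/\eta)},\qquad D=\lceil\log_2(1/\eta)\rceil .$$
We write $u=1/r^2$ and $z\cdot z=\sum_i z_i^2$. A point with label $y$ at offset $z$ from the center contributes $f_y$, where
$$f_1(z,u,p,q)=\log\big(pe^{-u\,z\cdot z}+q(1-e^{-u\,z\cdot z})\big),\qquad f_0(z,u,p,q)=f_1(z,u,1-p,1-q).$$

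A *local problem* consists of a closed cube $\Omega$ of side $W\ge1$, a nonempty finite set of sites $X\subset\Omega$, a closed interval $U\subseteq[\frac14,1]$, and nonnegative weights $w_{x,y}$ and $w_{\infty,y}$ that sum to $1$. The task is to maximize
$$F(c,u,p,q)=\sum_{x\in X}\sum_{y\in\{0,1\}}w_{x,y}f_y(x-c,u,p,q)+w_{\infty,1}\log q+w_{\infty,0}\log(1-q)$$
over the convex set $\Omega\times U\times\Pi_\eta$.

On this set $F$ takes values in $[\log\eta,0]$ and is $(3/\eta)$-Lipschitz. Indeed, the argument of each logarithm is at least $\eta$, and its derivatives in $c,u,p,q$ have norms at most $1,2,1,1$.

**Cells.** Given a finite set $Y\subset\Omega$, start from $\Omega$ and split a cube $Q$ into its $2^d$ quadtree children whenever
$$\operatorname{diam}Q>\tfrac\lambda4\max\{\operatorname{dist}(Q,Y),\eta\}.$$
Let $\mathcal W(Y)$ be the resulting partition of $\Omega$. The depth is $O(\log(W/\eta))$. A cube is split exactly when some single point of $Y$ would cause it to be split. By a volume argument, each point splits $O(\lambda^{-d})$ cubes per level. So $\mathcal W(Y)$ has $O(|Y|\lambda^{-d}\log(W/\eta))$ cells, and we can build it in that time by inserting the points one at a time.

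Cut $U$ into $O(1/\lambda)$ intervals of length at most $\lambda/8$. Cut $[\eta,\frac12]$ at the points $\eta(1+\lambda/2)^i$, and cut $[\frac12,1-\eta]$ symmetrically. A *box* is the closure of a product of a cell $Q\in\mathcal W(X)$ with one such interval for each of $u,p,q$. We discard boxes that have no point with $(p,q)\in\Pi$. There are $O(|X|\log^{O(d)}(W/\eta))$ boxes.

**One polynomial per box.** Consider a box with cell $Q$ and midpoint $(c_0,u_0,p_0,q_0)$. In each cell $Q'\in\mathcal W(\{c_0\})$ that meets $X$, choose a site $x'$, and put $z_0=x'-c_0$. Both $\operatorname{dist}(Q,X)$ and $\operatorname{dist}(Q',c_0)$ are at most $\|z_0\|$. Hence, for $x\in X\cap Q'$ and $c\in\overline Q$,
$$\|(x-c)-z_0\|\le\operatorname{diam}Q'+\operatorname{diam}Q\le\tfrac\lambda2\max\{\|z_0\|,\eta\}.$$
For all sites in $Q'$, replace $f_y$ by its Taylor polynomial of total degree $D$ at $(z_0,u_0,p_0,q_0)$. By Lemma A.3, the error is at most $\eta$ throughout the box. Also replace $\log q$ and $\log(1-q)$ by their degree-$D$ Taylor polynomials at $q_0$. These have error at most $2^{-D}\le\eta$, because $|q-q_0|\le\frac12\min\{q_0,1-q_0\}$. Since the weights sum to $1$, we obtain a polynomial $G(c,u,p,q)$ of degree at most $D$ with
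$$|G-F|\le\eta\quad\text{on the box.}\tag{1}$$

To compute $G$ quickly, first insert every site into a quadtree of the full depth $O(\log(W/\eta))$. At each nonempty cube $Q'$, store one site and the moments $\sum_{x\in X\cap Q'}w_{x,y}x^\alpha$, for both labels and all multi-indices $|\alpha|\le D$. Truncated power series arithmetic gives a Taylor polynomial in $D^{O(d)}$ operations. Substitute $z=x-c$ and replace each monomial $x^\alpha$ by its moment. This sums the polynomial over $X\cap Q'$ in another $D^{O(d)}$ operations. Thus each box costs $O(\log^{O(d)}(W/\eta))$.

**Maximizing.** Renegar [Ren92] showed that one can decide whether $k$ polynomial inequalities of degree at most $D$ in $v$ variables have a common real solution, using $(kD)^{O(v)}$ arithmetic operations and comparisons. We apply this to the inequalities of a box, the constraint $(p,q)\in\Pi$, and $G\ge\tau$. Binary search, with $O(\log\frac1\eta)$ calls, finds a feasible $\tau$ within $\eta$ of the constrained maximum of $G$.

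Keep the box with the largest $\tau$. By (1), $\max F\le\tau+2\eta$. Repeatedly halve a longest side of this box, keeping a half on which the system is feasible, until the diameter is at most $\eta^2/3$. The final box contains a point of the domain with $F\ge\tau-\eta$. Let $\hat\theta$ be a corner with largest $p$ and smallest $q$. It lies in the domain, and $F(\hat\theta)\ge\tau-2\eta$ by the Lipschitz bound. We call this procedure LocalScan, and we have shown the following.

**Lemma 3.1.** *In time $O(|X|\log^{O(d)}(W/\eta))$, LocalScan returns $\hat\theta$ and $\tau$ with*
$$\tau-2\eta\le F(\hat\theta)\le\max F\le\tau+2\eta .$$

### 3.2 All Bandwidths

Set $\eta=\varepsilon/10$ and $\rho=\sqrt{8\log(1/\eta)}$. A *scale* is an integer $j$ for which $I_j=I\cap[2^j,2^{j+1}]$ is nonempty.

**Clusters and atoms.** In fixed dimension, one can build in $O(n\log n)$ time a graph on the distinct locations of $B$ that has $O(n)$ edges and stretches distances by at most a factor $2$ [CK93]. Let $T$ be its minimum spanning tree. Paths in a minimum spanning tree minimize the longest edge. So every edge on the $T$-path between $x$ and $x'$ has length at most $2\|x-x'\|$.

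At scale $j$, call an edge of $T$ *short* if its length is at most $\eta^22^j/n$, *long* if its length exceeds $4\rho2^j$, and *active* otherwise. The components formed by the short edges are *atoms*. The components left after deleting the long edges are *clusters*. Then:

- an atom has diameter at most $\eta^22^j$;
- a cluster has diameter at most $4\rho n2^j$;
- distinct clusters are more than $2\rho2^j$ apart.

Choose a representative point in each atom. For a cluster $C$, define $F_{j,C}$ by modifying $\ell(p,q,K_{c,r})$ as follows. For $x\in C$, evaluate the kernel at the representative of the atom of $x$. For $x\notin C$, replace the kernel value by $0$. The domain consists of $r\in I_j$, $(p,q)\in\Pi_\eta$, and $c$ in a cube of side $10\rho n2^j$ centered at a point of $C$. This cube contains every $c$ within $\rho2^j$ of $C$.

After dividing lengths by $2^j$, this is a local problem with $W=10\rho n$ and one site per atom of $C$. Lemma A.4 relates these problems to $\Phi$. There may be infinitely many of them, but we need to solve only a few.

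**Clusters with several atoms.** An edge is active at $O(\log(n/\eta))$ scales. A cluster with $k\ge2$ atoms contains $k-1\ge k/2$ active edges. So these clusters have $O(n\log(n/\eta))$ atoms in total, over all scales.

To list them, sort by scale all pairs of a scale and an edge active at that scale. Sweep upward, maintaining the atoms and their label counts in a union–find structure. At each listed scale, the desired clusters are the components that the active edges form on the atoms. The weights $w_{\infty,y}$ follow by subtraction from the global label counts. The sweep takes time $O(n\log^2(n/\eta))$.

**Clusters with one atom.** Let $x$ be the representative. Then $F_{j,C}$ depends only on $(g(x),q)$. This pair lies in $\Pi_\eta$, since $g(x)$ is between $p$ and $q$. Taking $c=x$ attains every pair in $\Pi_\eta$. So $\max F_{j,C}$ depends on the set $C$ but not on $j$, and one scale per set is enough.

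Every cluster is one of the at most $2n-1$ sets formed when Kruskal's algorithm runs on $T$. For such a set $C$, let $a$ be the length of its longest internal tree edge, or $0$ if there is none. Let $a'$ be the length of the shortest tree edge leaving it, or $\infty$ if there is none. Kruskal's algorithm supplies both. The set is both an atom and a cluster at scale $j$ exactly when $a\le\eta^22^j/n$ and $a'>4\rho2^j$. These conditions define an interval of scales, from which we pick one, if there is any, in constant time.

> **Algorithm 1.** FullScan$(B,I,\varepsilon)$
> 1. Build $T$.
> 2. List all pairs $(j,C)$ with several atoms, and one pair for each set that is a one-atom cluster at some scale.
> 3. Run LocalScan on each $F_{j,C}$, and keep the output $(\hat\theta,\tau)$ with the largest $\tau$.
> 4. Return the kernel $\hat K$ given by $\hat\theta$, and $\hat\Phi=\tau-\ell^0$.

**Lemma 3.2.** *FullScan returns an $\varepsilon$-solution in time $O(n\log^{O(d)}\frac n\varepsilon)$.*

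*Proof.* The listed problems have $O(n\log(n/\eta))$ sites in total, so Lemma 3.1 gives the time.

Lemmas A.1(a) and A.4(b) give $\sup_{j,C}\max F_{j,C}\ge\ell^0+\Phi^*-5\eta$. Every value $\max F_{j,C}$ occurs in the list, so this supremum is at most $\tau+2\eta$. In the other direction, Lemma A.4(a) gives $\tau-2\eta\le\ell^0+\Phi(\hat K)+\eta$. Therefore
$$\hat\Phi-3\eta\le\Phi(\hat K)\le\Phi^*\le\hat\Phi+7\eta,$$
and $10\eta=\varepsilon$. ∎

This proves Theorem 1(b).

### 3.3 Sampling and Halving

Let $\mathcal A$ be the family of ranges
$$\{x:\ a_0+a\cdot x+a'\|x\|^2>0\}\times\{y\},\qquad a_0,a'\in\mathbb R,\ a\in\mathbb R^d,\ y\in\{0,1\}.$$
All points of a shattered set must have the same label. For one label, these ranges are the positivity sets of a $(d+2)$-dimensional space of functions. So $\mathcal A$ has VC dimension at most $d+2$. We compare distributions by
$$\Delta(P,P')=\sup_{A\in\mathcal A}\big|P(A)^{3/4}-P'(A)^{3/4}\big|,$$
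which satisfies the triangle inequality. The exponent $\frac34$ is small enough that $\Delta$ controls $\Phi$ with no logarithmic loss (Lemma A.5). It is large enough that sampling and halving control $\Delta$ with no logarithmic loss (Lemmas A.6 and A.7).

Put $\Gamma=16(d+1)$. Lemma A.7 gives a procedure Halve$(S,b)$ that keeps half of $S$. It takes time $O(|S|\log b)$, and its error is smaller than the usual sampling error by a factor $b^{1/\Gamma}$.

> **Algorithm 2.** SampleScan$(B,I,\varepsilon,\delta)$
> 1. Let $t$ be the least power of two above $C_d\,\varepsilon^{-2}\log\frac2\delta$, for a large constant $C_d$.
> 2. Let $S_0$ consist of $t$ independent uniform draws from $B$.
> 3. For $i=1,\dots,J$, where $J=\lfloor(\log_2t)/(\Gamma+1)\rfloor$, set $S_i=\text{Halve}(S_{i-1},2^{\Gamma i})$.
> 4. Return FullScan$(S_J,I,\varepsilon/2)$.

**Lemma 3.3.** *SampleScan takes time $O(\varepsilon^{-2}\log\frac1\delta)$ and returns an $\varepsilon$-solution with probability at least $1-\delta$.*

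*Proof.* We have $|S_i|=t2^{-i}\ge2^{\Gamma i}$ for $i\le J$, so each call to Halve is valid. The calls cost $\sum_iO(t2^{-i}i)=O(t)$. Also $|S_J|\le2t^{1-1/(\Gamma+1)}$ and $1/\varepsilon\le t$. So the last step costs $O(t^{1-1/(\Gamma+1)}\log^{O(d)}t)=O(t)$.

Apply Lemma A.6 with failure probability $\delta/2$. In round $i$, apply Lemma A.7 conditionally on $S_{i-1}$, with failure probability $\delta2^{-i-1}$. With probability at least $1-\delta$,
$$\Delta(B,S_J)\le O\Big(\sqrt{\tfrac{\log(2/\delta)}t}\Big)+\sum_{i\ge1}O\Big(2^{-i}\sqrt{\tfrac{2^i\,i\log(2/\delta)}t}\Big)=O\Big(\sqrt{\tfrac{\log(2/\delta)}t}\Big).$$
For large $C_d$ this is at most $\varepsilon/160$. Lemma A.5 then gives $|\Phi_B(K)-\Phi_{S_J}(K)|\le\varepsilon/4$ for every kernel. So an $(\varepsilon/2)$-solution for $S_J$ is an $\varepsilon$-solution for $B$. ∎

This proves Theorem 1(a).

## 4 A Matching Lower Bound

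We prove Theorem 1(c) by the standard two-point method. Put $\beta=10\varepsilon\le\frac18$. For each of the two tasks, we construct distributions $P_+$ and $P_-$ on the same support. All masses are at least $\frac18$, and the distributions differ by $2\beta$ on exactly two points. Hence
$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le64\beta^2.$$
Fill $B$ with $n$ independent draws from $P_\pm$. By Lemmas A.5 and A.6, with probability at least $1-\delta$,
$$|\Phi_B(K)-\Phi_{P_\pm}(K)|\le\varepsilon\quad\text{for all }K.\tag{2}$$
We show that, under (2), a correct output determines the sign.

**Estimating the value.** Let $P_\pm$ put mass $\frac14\pm\beta$ on $(z_1,1)$ and the rest on $(z_2,0)$. Always $\Phi^*_{P_\pm}\le H(\frac14\pm\beta)$. Fix $r\in I$, and take $K_{z_1,r}$ with $p=1$ and $q=0$. If $z_2$ is far enough from $z_1$, this gives $\Phi^*_{P_\pm}\ge H(\frac14\pm\beta)-\varepsilon$.

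A correct estimate is therefore at least $H(\frac14+\beta)-3\varepsilon$ under $P_+$, and at most $H(\frac14-\beta)+2\varepsilon$ under $P_-$. Since $H'\ge\frac12$ on $[\frac18,\frac38]$, the two entropies differ by at least $10\varepsilon$. So the estimate determines the sign.

**Finding the kernel.** Suppose $R_{\max}<\infty$. Put mass $\frac14\pm\beta$ on $(z_1,1)$, mass $\frac14\mp\beta$ on $(z_2,1)$, and mass $\frac18$ on each of $(z_3,0),\dots,(z_6,0)$. Fit one location of mass $w$ perfectly, and use the best constant rate on the others. The resulting log-likelihood ratio is
$$\phi(w)=\log2-(1-w)H\Big(\frac1{2(1-w)}\Big),\qquad\text{and}\qquad\phi'(w)=\log\frac{1-w}{1/2-w}\ge\log2.$$

Place the locations so far apart that two things hold. First, some allowed kernel centered at the heaviest location has $\Phi_{P_\pm}\ge\phi(\frac14+\beta)-\varepsilon$. Second, every allowed kernel is at most $(\varepsilon/5)^2$ at all locations except the one nearest its center, with ties broken by index. If that location has mass $w$, then Lemma A.1 with $\eta=\varepsilon/5$ gives $\Phi_{P_\pm}(K)\le\phi(w)+\varepsilon$.

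By (2), a correct output has $\Phi_{P_\pm}(\hat K)\ge\phi(\frac14+\beta)-4\varepsilon$. Every location except the heaviest has mass at most $\frac14-\beta$, and $2\beta\log2>5\varepsilon$. So the location nearest the center of $\hat K$ is the heaviest one. This determines the sign.

**Counting the reads.** An algorithm that reads at most $N$ entries, even adaptively, sees at most $N$ independent draws from $P_\pm$. By the above, it yields a test that errs with probability at most $2\delta$ under each sign. The Bretagnolle–Huber inequality [Tsy09, Chapter 2] says that the two error probabilities of any such test sum to at least $\frac12\exp(-N\,\mathrm{KL}(P_+\|P_-))$. Hence
$$N\ge\frac{\log(1/(8\delta))}{64\beta^2}=\Omega\big(\varepsilon^{-2}\log\tfrac1\delta\big).\qquad∎$$

## 5 Conclusion

On large inputs in fixed dimension, approximating the Bernoulli KSSS takes time $\Theta(\varepsilon^{-2}\log\frac1\delta)$, whether or not the bandwidth is known. Inverse-polynomial error is possible deterministically in near-linear time. These results are asymptotic. The constants and the exponent of the logarithm are large, and we make no claim about practical speed. We have not treated the Poisson and Gaussian response models of [HMP19].

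## References

- [CGM19] C. Cortes, S. Greenberg, M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.*, 2019.
- [CK93] P. Callahan, S. R. Kosaraju. Faster algorithms for some geometric graph problems in higher dimensions. *SODA*, 1993.
- [GR87] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- [Har01] S. Har-Peled. A replacement for Voronoi diagrams of near linear size. *FOCS*, 2001.
- [HMP19] M. Han, M. Matheny, J. M. Phillips. The kernel spatial scan statistic. arXiv:1906.09381, 2019.
- [HS11] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 2011.
- [Kul97] M. Kulldorff. A spatial scan statistic. *Comm. Statist. Theory Methods*, 1997.
- [LLM+21] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, W. M. Tai. Finding an approximate mode of a kernel density estimate. *ESA*, 2021. arXiv:1912.07673.
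- [LLS01] Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.
- [Mat92] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 1992.
- [MP18] M. Matheny, J. M. Phillips. Practical low-dimensional halfspace range space sampling. *ESA*, 2018.
- [MP21] M. Matheny, J. M. Phillips. Approximate maximum halfspace discrepancy. arXiv:2106.13851, 2021.
- [MWW93] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.
- [Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Estimates for the Bernoulli Likelihood

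We begin with two facts about the rates.

**Lemma A.1.** *Let $0<\eta\le\frac14$.*

*(a) Replace $(p,q)\in\Pi$ by $(\eta+(1-2\eta)p,\ \eta+(1-2\eta)q)\in\Pi_\eta$. The new likelihood $h'$ satisfies $\log h'\ge\log\max\{h,\eta\}-4\eta$ at every point.*

*(b) If $(p,q)\in\Pi_\eta$, then changing each kernel value by at most $\eta^2$, within $[0,1]$, changes $\ell_P$ by at most $\eta$.*

*Proof.* For (a), $h'=\eta+(1-2\eta)h\ge(1-2\eta)\max\{h,\eta\}$, and $\log(1-2\eta)\ge-4\eta$. For (b), $h$ stays at least $\eta$ and changes by at most $\eta^2$. ∎

The next inequality is a version of the first-order identities in the appendix of [HMP19]. It holds even when the optimum is on the boundary of $\Pi$.

**Lemma A.2.** *If $(p,q)$ maximizes $\ell_P(\cdot,\cdot,K)$, then $\mathsf E_P[1/h]\le2$. Hence $P(h<e^{-s})\le2e^{-s}$ for all $s\ge0$.*

*Proof.* The maximum is finite, so $h>0$ on the support of $P$. Move the rates a fraction $a$ of the way to $(\frac12,\frac12)\in\Pi$. This changes $h$ to $(1-a)h+a/2$. The derivative of $\ell_P$ at $a=0$ is $\mathsf E_P[1/(2h)]-1$, and it cannot be positive. The tail bound follows by Markov's inequality. ∎

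### A.1 Spatial Approximation by Polynomials

Let $\eta,\lambda,D$ be as in Section 3.1. Fix a real point $v_0=(z_0,u_0,p_0,q_0)$ with $u_0\in[\frac14,1]$ and $p_0,q_0\in[\eta,1-\eta]$. Let $\mathcal N(\mu)$ be the set of complex points $(z,u,p,q)$ with
$$\|z-z_0\|\le\mu\max\{\|z_0\|,\eta\},\qquad|u-u_0|\le\mu u_0,$$
$$|p-p_0|\le\mu\min\{p_0,1-p_0\},\qquad|q-q_0|\le\mu\min\{q_0,1-q_0\}.$$

**Lemma A.3.** *For each label $y$, the degree-$D$ Taylor polynomial of $f_y$ at $v_0$ is within $\eta$ of $f_y$ at every real point of $\mathcal N(\lambda/2)$.*

*Proof.* By symmetry, take $y=1$. On $\mathcal N(\lambda)$, write $s=u\,z\cdot z$, $K=e^{-s}$ and $h=pK+q(1-K)$. A subscript $0$ denotes the value at $v_0$. With $a=\max\{\|z_0\|,\eta\}$, we have $|z\cdot z-z_0\cdot z_0|\le(2\lambda+\lambda^2)a^2$. Therefore
$$|s-s_0|\le\big((1+\lambda)^3-1\big)u_0a^2\le4\lambda\max\{s_0,\eta^2\}.$$
We claim that
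$$|K-K_0|\le\tfrac18\max\big\{\eta,\ \min\{K_0,1-K_0\}\big\}.\tag{3}$$
We use $|e^w-1|\le2|w|$ for $|w|\le1$, and consider three cases.

- If $s_0\le\eta^2$, then $|K-K_0|\le8\lambda\eta^2\le\eta/8$.
- If $\eta^2<s_0\le4\log(1/\eta)$, then $|s-s_0|\le4\lambda s_0\le\frac1{16}$, so $|K-K_0|\le8\lambda s_0K_0$. This is at most $K_0/8$. It is also at most $(1-K_0)/8$, since $s_0e^{-s_0}\le1-e^{-s_0}$.
- If $s_0>4\log(1/\eta)$, then $\operatorname{Re}s\ge s_0/2$, so $|K|+K_0\le2\eta^2\le\eta/8$.

This proves (3). Next,
$$h-h_0=(p-p_0)K_0+(q-q_0)(1-K_0)+(p-q)(K-K_0).$$
The first two terms have total modulus at most $\lambda h_0$. For the third, note that
$$|p-q|\le(1+\lambda)(p_0+q_0),\qquad(p_0+q_0)\min\{K_0,1-K_0\}\le h_0,\qquad(p_0+q_0)\eta\le2h_0.$$
With (3), this gives $|h-h_0|\le\big(\lambda+\frac{1+\lambda}4\big)h_0\le h_0/2$. So $\log(h/h_0)$ is holomorphic in a neighborhood of $\mathcal N(\lambda)$ and has modulus at most $\log2<1$ on $\mathcal N(\lambda)$.

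Now fix a real $v\in\mathcal N(\lambda/2)$. The function $\zeta\mapsto\log\big(h(v_0+\zeta(v-v_0))/h_0\big)$ is holomorphic and bounded by $1$ for $|\zeta|\le2$. By Cauchy's estimate, its $i$th coefficient has modulus at most $2^{-i}$. For $i\ge1$, that coefficient is the degree-$i$ part of the Taylor series of $f_1$, evaluated at $v$. So the remainder is at most $2^{-D}\le\eta$. ∎

### A.2 Approximation at One Bandwidth Scale

We use the notation of Section 3.2.

**Lemma A.4.** *Let $j$ be a scale, $c\in\mathbb R^d$, $r\in I_j$ and $(p,q)\in\Pi_\eta$.*

*(a) For every cluster $C$, the value of $F_{j,C}$ at these parameters is at most $\ell^0+\Phi(K_{c,r})+\eta$.*

*(b) Some cluster $C$ has $\max F_{j,C}\ge\ell(p,q,K_{c,r})-\eta$.*

*Proof.* The kernel $K=K_{c,r}$ is $2^{-j}$-Lipschitz, so it varies by at most $\eta^2$ on an atom. At distance at least $\rho2^j$ from $c$, it is at most $e^{-\rho^2/4}=\eta^2$.

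Call a cluster $C$ *near* if $\operatorname{dist}(c,C)\le\rho2^j$. In that case $c$ lies in the cube of $F_{j,C}$, and all other clusters are more than $\rho2^j$ from $c$. Lemma A.1(b) gives $|F_{j,C}-\ell(p,q,K)|\le\eta$ at these parameters. This proves (a) for a near cluster, and (b) when a near cluster exists.

If $C$ is not near, set the kernel to $0$ at its representatives. Lemma A.1(b) gives $F_{j,C}\le\ell(q,q,K)+\eta\le\ell^0+\eta$, which completes (a).

If no cluster is near, the same argument gives $\ell(p,q,K)\le\ell(q,q,K)+\eta$. Every $F_{j,C}$ takes the value $\ell(q,q,K)$ when both rates equal $q$. This completes (b). ∎

### A.3 Sampling and Halving Bounds

**Lemma A.5.** *For all finitely supported $P,P'$ and every kernel $K$,*
$$|\Phi_P(K)-\Phi_{P'}(K)|\le40\,\Delta(P,P').$$

*Proof.* The claim is trivial if $\Delta(P,P')>\frac14$. Otherwise take any positive $\eta$ with $\Delta(P,P')\le\eta\le\frac14$. Let $K$ be a kernel or the zero function. Let $h$ come from rates that are optimal for $P$, and put $E_s=\{h<e^{-s}\}$.

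For each label, $h$ is affine in $K(x)$. So the part of $E_s$ with that label is an open ball, the complement of a closed ball (possibly of radius $0$), the whole space, or empty. Thus $E_s$ is a disjoint union of two ranges of $\mathcal A$. For each such range $A$, the mean value theorem and the subadditivity of the cube root give
$$P'(A)\le\big(P(A)^{3/4}+\eta\big)^{4/3}\le P(A)+\tfrac43\eta\big(P(A)^{1/4}+\eta^{1/3}\big).$$
By Lemma A.2,
$$P'(E_s)\le P(E_s)+\tfrac83\eta\big((2e^{-s})^{1/4}+\eta^{1/3}\big).$$
Now use the rates from Lemma A.1(a) as a candidate for $P'$. Since $\int_0^\infty P(E_s)\,ds=-\ell_P^*(K)$,
$$\begin{aligned}
-\ell_{P'}^*(K)&\le4\eta+\int_0^{\log(1/\eta)}P'(E_s)\,ds\\
&\le-\ell_P^*(K)+4\eta+\tfrac83\eta\big(4\cdot2^{1/4}+\eta^{1/3}\log\tfrac1\eta\big)\\
&\le-\ell_P^*(K)+20\eta .
\end{aligned}$$
The last step uses $\eta^{1/3}\log\frac1\eta\le3/e$. By symmetry, $|\ell_P^*(K)-\ell_{P'}^*(K)|\le20\eta$. Apply this to the given kernel and to the zero function, and let $\eta$ decrease to $\Delta(P,P')$. ∎

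The remaining proofs use the fact that, for $a\ge a'\ge0$ with $a>0$,
$$a^{3/4}-a'^{\,3/4}\le(a-a')/a^{1/4}.\tag{4}$$

**Lemma A.6.** *Let $S$ consist of $t$ independent draws from $P$. With probability at least $1-\delta$,*
$$\Delta(P,S)=O\Big(\sqrt{(d+\log\tfrac1\delta)/t}\Big),$$
*with an absolute constant.*

*Proof.* We use the theorem of Li, Long and Srinivasan [LLS01]; see also [HS11, Theorem 2.11]. For a family of VC dimension $v$, for $0<\nu\le\frac12$ and for $\alpha>0$, a sample of size at least an absolute constant times
$$\frac1{\alpha^2\nu}\Big(v\log\frac1\nu+\log\frac1{\delta'}\Big)$$
satisfies $|P(A)-S(A)|\le\alpha(P(A)+S(A)+\nu)$ for all ranges $A$, with probability at least $1-\delta'$. (For $\alpha\ge1$ this is trivial.)

Let $\xi=\sqrt{(d+\log\frac1\delta)/t}$. Apply the theorem for each $j\ge1$, with $\nu=2^{-j}$, $\delta'=\delta2^{-j}$, and $\alpha$ a large constant times $\xi\sqrt{j2^j}$. All these conclusions hold together with probability at least $1-\delta$.

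Ranges with $P(A)=S(A)=0$ contribute nothing. For any other range, choose $j$ with $2^{-j}<\max\{P(A),S(A)\}\le2^{1-j}$. Then $|P(A)-S(A)|=O(\xi\sqrt j\,2^{-j/2})$. By (4), the range contributes $O(\xi\sqrt j\,2^{-j/4})=O(\xi)$ to $\Delta$. ∎

Together, Lemmas A.5 and A.6 show that $O(\varepsilon^{-2}(d+\log\frac1\delta))$ samples preserve $\Phi$ within $\varepsilon$ for all centers and bandwidths at once. The constant here is absolute.

**Lemma A.7.** *Let $S$ be a multiset of $N$ labelled points, where $2\le b\le N$ are powers of two. There is a randomized procedure Halve$(S,b)$ that returns $S'\subset S$ of size $N/2$ in worst-case time $O(N\log b)$. For each $\delta\in(0,\frac12]$, with probability at least $1-\delta$,*
$$\Delta(S,S')=O\Big(b^{-1/\Gamma}\sqrt{\log(2/\delta)/N}\Big),\qquad\Gamma=16(d+1).$$

*Proof.* **The matching.** We use the following case of Matoušek's partition theorem [Mat92]. For fixed $k\ge2$, any $m$ distinct points in $\mathbb R^k$ can be divided into classes of size $\Theta(\sqrt m)$ so that each halfspace splits $O(m^{(1-1/k)/2})$ classes. This takes deterministic time $O(m\log m)$.

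Divide $S$ arbitrarily into blocks of size $b$, and treat each block as follows. Sort it and pair up identical labelled points, so that the unpaired points are distinct. For each label separately, lift the unpaired points by $x\mapsto(x,\|x\|^2)$ and apply the partition theorem with $k=d+1$. Pair points arbitrarily inside each class. Then pair the $O(\sqrt b)$ leftover points of the block arbitrarily. The total time is $O(N\log b)$.

A range of $\mathcal A$ lifts to a halfspace for one label and is empty for the other. So it separates $O(b^{1-1/(2d+2)})$ pairs in each block. If $\kappa(A)N$ denotes the total number of pairs that $A$ separates, then
$$\kappa(A)=O(b^{-1/(2d+2)}),\qquad\kappa(A)\le S(A).\tag{5}$$

**The random half.** Form $S'$ by keeping one point of each pair, uniformly and independently. Let the $i$th pair be $(x_i,x_i')$, and let $v_A$ be the vector with coordinates $\mathbf 1_A(x_i)-\mathbf 1_A(x_i')$. For a vector $\sigma$ of independent uniform signs,
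$$S'(A)-S(A)=\frac{\langle\sigma,v_A\rangle}N,\qquad\|v_A\|^2=\kappa(A)N,\qquad\|v_A-v_{A'}\|\le\sqrt{2N}\,\|\mathbf 1_A-\mathbf 1_{A'}\|_{L^2(S)}.$$

We need two standard facts [Ver18, Theorems 8.3.18 and 8.1.6].

- For $0<\zeta<1$, the indicators of a family of VC dimension $v$ have an $L^2(S)$ cover of radius $\zeta$ and size $(2/\zeta)^{O(v)}$.
- Let $V$ be a finite set of vectors of norm at most $a$ that contains $0$, and let $M(\zeta)$ be its Euclidean covering number at radius $\zeta$. Dudley's inequality says that, with probability at least $1-2e^{-s^2}$,
$$\max_{w\in V}|\langle\sigma,w\rangle|=O\Big(\int_0^a\sqrt{\log M(\zeta)}\,d\zeta+sa\Big).$$

For each $j\ge1$, take $V=\{v_A:\kappa(A)\le2^{1-j}\}$, $a=\sqrt{2N}\,2^{-j/2}$ and $s^2=j+\log(2/\delta)$. By the first fact, the integral is at most
$$\sqrt{2N}\int_0^{2^{-j/2}}\sqrt{O(d)\log(2/\zeta)}\,d\zeta=O\big(\sqrt{Nj2^{-j}}\big).$$
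The failure probabilities sum to $\sum_j\delta e^{-j}<\delta$. Outside these events, for all $j$ and all $A$ with $\kappa(A)\le2^{1-j}$,
$$|S'(A)-S(A)|=O\Big(\sqrt{j2^{-j}\log(2/\delta)/N}\Big).$$

Ranges with $\kappa(A)=0$ have no error. For any other range, choose $j$ with $2^{-j}<\kappa(A)\le2^{1-j}$. By (5), $S(A)>2^{-j}$. So by (4), the range contributes $O\big(\sqrt j\,2^{-j/4}\sqrt{\log(2/\delta)/N}\big)$ to $\Delta$. Finally, by (5) again,
$$\sqrt j\,2^{-j/4}=O(2^{-j/8})=O(\kappa(A)^{1/8})=O(b^{-1/\Gamma}).\qquad∎$$
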